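# Accuracy of the MCMC variance estimator at termination: a sharp lower bound for batch means with prespecified batch sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The batch means estimator of the MCMC variance is asymptotically normal when the run length is fixed in advance. In practice the run is often ended by a fixed-width rule computed from the estimator itself. We ask whether the central limit theorem survives this stopping, for stationary chains whose Markov operator has norm below one on $L^2_0$ and for functions with more than four moments. Take any deterministic inspection times and batch sizes that do not depend on the tolerance and that satisfy the growth conditions of the fixed-length theorem. We prove that, along some sequence of tolerances tending to zero, the stopped estimator underestimates with limiting probability at least $5/8$ instead of $1/2$. Doubling the batch size attains this constant, and randomizing the doubling times by an atomless phase restores the central limit theorem. For batch sizes $\lfloor n^\theta\rfloor$, $1/3<\theta<1$, with inspection at every iteration, we find the exact limit law. In that case the normal confidence interval for the MCMC variance has coverage tending to zero.

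## 1. Introduction

Markov chain Monte Carlo (MCMC) approximates an integral $E_\pi f$ by the average $\bar f_n=n^{-1}\sum_{t=1}^n f(X_t)$ along a Markov chain with invariant distribution $\pi$. Under standard conditions $\sqrt n(\bar f_n-E_\pi f)\xrightarrow{d}\mathrm N(0,\sigma_f^2)$, where the *MCMC variance* is

$$\sigma_f^2=\gamma_0+2\sum_{k\ge1}\gamma_k,\qquad \gamma_k=\operatorname{cov}_\pi(f(X_0),f(X_k)).$$

This number determines the standard error, and hence the length of run that is needed. It is rarely known. The batch means estimator forms $a=\lfloor n/b\rfloor$ consecutive batches of size $b$, with averages $\bar f^{(1)},\dots,\bar f^{(a)}$. The estimator and its standardized error are

$$\hat\sigma^2(n,b)=\frac b{a-1}\sum_{k=1}^a\big(\bar f^{(k)}-\bar f_{ab}\big)^2,\qquad Z(n,b)=\sqrt{\frac a2}\left(\frac{\hat\sigma^2(n,b)}{\sigma_f^2}-1\right).\tag{1.1}$$

Consistency is well understood [7, 13], and asymptotic normality has been proved under several sets of assumptions [4, 15, 18]. Chakraborty, Bhattacharya and Khare [4] consider a stationary, reversible, geometrically ergodic chain with $E_\pi f^8<\infty$. They show that

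$$Z(n,b_n)\xrightarrow{d}\mathrm N(0,1)\quad\text{if}\quad a_n\to\infty\ \text{ and }\ \sqrt{a_n}/b_n\to0.\tag{1.2}$$

This justifies the 95% confidence interval

$$\hat\sigma^2\big(1\pm1.96\sqrt{2/a}\big).\tag{1.3}$$

These normality results concern a deterministic run length. However, a principal use of $\hat\sigma^2$, and one emphasized in [4], is to decide when to stop. The fixed-width rule ends the simulation once the estimated half-width of the interval for $E_\pi f$ falls below a tolerance $\epsilon$. The resulting interval for the *mean* is asymptotically valid [6, 9, 13, 16]. Those arguments use consistency of $\hat\sigma^2$, which is unattainable with a fixed number of batches [8], but they do not give its distribution at termination. For i.i.d. observations, Anscombe's theorem [1] carries the central limit theorem (CLT) for the sample variance over to the stopping time of Chow and Robbins [5]. One might therefore expect (1.2) to carry over too, at least for well-chosen batch sizes and inspection times.

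The purpose of this article is to show that no deterministic choice, made independently of $\epsilon$ and within the range (1.2), achieves this. Theorem 2.1 gives a lower bound on the distortion that holds for all such choices, and Theorem 3.1 shows that the bound is exact. The obstruction is that the batch size has to grow. When it changes, the old observations are regrouped, and the rule gets a second opportunity to see a low estimate. The correlation between the two estimates depends on the arithmetic of the ratio of the batch sizes. Once the change is appreciable, this correlation is asymptotically at most $1/\sqrt2$.

Section 2 states and proves the lower bound. Section 3 illustrates it with two examples: doubling batch sizes, which attain the bound, and the customary sizes $\lfloor n^\theta\rfloor$, which do much worse. The Appendix proves the Gaussian approximation used in both sections.

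## 2. A Lower Bound for the Stopped Batch Means Estimator

Let $K$ be the Markov operator of $(X_t)_{t\ge0}$, and let $L^2_0(\pi)$ be the space of square integrable functions with mean zero. We use the following assumption throughout.

**(H)** The chain is stationary, and $\|K\|\le\lambda$ on $L^2_0(\pi)$ for some $\lambda\in(0,1)$. The function $f$ satisfies $\sigma_f^2>0$ and $E_\pi|f|^p<\infty$ for some $p>4$.

A *plan* consists of inspection times $n_1<n_2<\cdots$, integer batch sizes $b_i$, and positive critical values $z_i\to z\in(0,\infty)$, such that

$$a_i=\lfloor n_i/b_i\rfloor\to\infty,\qquad \sqrt{a_i}/b_i\to0.$$

In particular $b_i\ge n_i^{1/3}$ eventually. A plan depends neither on the chain nor on $\epsilon$. Write $\hat\sigma_i^2=\hat\sigma^2(n_i,b_i)$ and $Z_i=Z(n_i,b_i)$. The fixed-width rule stops at the index

$$\tau=\min\{i:\ n_i\ge n_*,\ z_i\hat\sigma_i/\sqrt{n_i}\le\epsilon\}.\tag{2.1}$$

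The minimum run length $n_*=n_*(\epsilon)$ is deterministic, with $n_*\to\infty$ and $\epsilon^2n_*\to0$ as $\epsilon\to0$.

The minimum of two jointly normal standard variables with correlation $\rho$ has distribution function

$$F_\rho(x)=\Phi(x)+\frac1\pi\int_0^{\frac12\arccos\rho}\exp\left(-\frac{x^2}{2\cos^2u}\right)du.$$

This classical formula follows by differentiating in $\rho$, and it shows that $F_\rho$ decreases in $\rho$. Put $F=F_{1/\sqrt2}$, so that $F(0)=5/8$.

**Theorem 2.1.** *Assume* (H).

*(i) For every plan,*

$$\limsup_{\epsilon\to0}P\big(\hat\sigma^2_\tau\le\sigma_f^2\big)\ge\frac58 .$$

*In particular, $Z_\tau$ does not converge in distribution to $\mathrm N(0,1)$.*

*(ii) If the batch sizes are nondecreasing and $z_i\equiv z$, then*

$$\limsup_{\epsilon\to0}P(Z_\tau\le x)\ge F(x)\qquad\text{for every }x\le0.$$

*(iii) Suppose the plan is drawn at random, independently of the chain and with $z$ fixed. If some single plan has probability $w$, then*

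$$\limsup_{\epsilon\to0}P\big(\hat\sigma^2_\tau\le\sigma_f^2\big)\ge\frac12+\frac w8.$$

Theorem 3.1 shows that all three bounds are attained.

**Remark 2.1 (Proof technique).** We compare the estimators for all relevant $(n,b)$ with quadratic functionals of one Brownian motion. Brownian approximation is a standard tool for batch means [7, 13, 15]. Here the errors must cancel across batches, because $b$ may be as small as $n^{1/3}$. We obtain this cancellation from the martingale decomposition of Gordin and Lifšic [11], a blockwise coupling in the spirit of Berkes and Philipp [3], and an inequality of Bercu and Touati [2]. Operator norm bounds and martingales are also the main tools of [4].

**Remark 2.2 (Discussion of assumptions).** Reversible geometrically ergodic chains have $\|K\|<1$ [17]. Thus (H) covers the setting of [4] for nonconstant $f$, without requiring reversibility or eight moments. Part (i) allows arbitrarily sparse inspections and nonmonotone batch sizes. Through $z_i$, it also allows Student quantiles and vanishing safety margins.

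**Remark 2.3 (Confidence intervals).** If $Z_\tau\le-1.96$, then the interval (1.3) lies entirely below $\sigma_f^2$. The nominal probability of this error is $0.025$, whereas $F(-1.96)>0.041$.

**Remark 2.4 (Scope).** The bounds are one-sided and concern the worst sequence of tolerances. They do not cover batch sizes tuned to $\epsilon$ or to the output. They are compatible with the asymptotic validity of the interval for $E_\pi f$.

We prove the theorem through three lemmas. From now on we rescale $f$ so that $\sigma_f=1$, and $c,C$ denote positive constants that may change from line to line. Put $S(t)=\sum_{s=1}^t\{f(X_s)-E_\pi f\}$. For any process $H$, let

$$Q_H(a,b)=\sum_{k=1}^a\{H(kb)-H((k-1)b)\}^2 .$$

Given a Brownian motion $B$ and a symmetric $h\in L^2((0,\infty)^2)$, let $I(h)$ be the double Wiener–Itô integral of $h$ divided by $\sqrt2$. Then $E\,I(h)I(h')=\langle h,h'\rangle$. The law of $I(h)$ is that of $2^{-1/2}\sum_k\lambda_k(N_k^2-1)$, where the $N_k$ are i.i.d. standard normal and the $\lambda_k$ are the eigenvalues of the integral operator with kernel $h$. Consequently

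$$\log Ee^{I(h)}=\tfrac12\|h\|^2\{1+O(\|h\|_{\rm op})\}\qquad\text{if }\|h\|_{\rm op}\le\tfrac12.\tag{2.2}$$

The kernel associated with batch means is

$$h_{n,b}=\frac1{b\sqrt a}\sum_{k=1}^a1_{((k-1)b,\,kb]^2}.$$

It satisfies $\|h_{n,b}\|=1$, $\|h_{n,b}\|_{\rm op}=a^{-1/2}$ and $I(h_{n,b})=\{Q_B(a,b)-ab\}/(b\sqrt{2a})$.

**Lemma 2.1.** *On an extension of the probability space there is a Brownian motion $B$ with the following properties.*

*(i) For every plan, $Z_i-I(h_{n_i,b_i})\to0$ in probability.*

*(ii) For every $\delta>0$, almost surely and uniformly in $n^{1/3+\delta}\le b\le n^{1-\delta}$,*

$$Z(n,b)-I(h_{n,b})\to0\quad\text{and}\quad Z(n,b)=O(\sqrt{\log n}).$$

*Proof.* Expanding (1.1) gives

$$\Big(1-\frac1a\Big)Z(n,b)=\frac{Q_S(a,b)-ab}{b\sqrt{2a}}+\frac1{\sqrt{2a}}\Big(1-\frac{S(ab)^2}{ab}\Big).$$

By Proposition A.3, the first term on the right is almost surely $I(h_{n,b})+O(n^{-c}+\sqrt a/b)$, uniformly in $b\ge n^{1/3}$. By Proposition A.1, $E\max_{t\le N}S(t)^2\le CN$. This proves (i).

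For (ii), the same maximal bound and the Borel–Cantelli lemma along powers of two give $S(t)^2/t=O(t^{\delta/4})$ almost surely. So the second term vanishes uniformly. By (2.2) and Chernoff's bound, $P(|I(h_{n,b})|>3\sqrt{\log n})\le n^{-4}$ for large $n$. This is summable over $n$ and $b\le n$, and (ii) follows. ∎

The second lemma computes the correlation between two ways of batching the same data.

**Lemma 2.2.** *Let $n\le n'$ and $b\le b'$, with $a$ and $a'$ the corresponding numbers of batches. Write $h=h_{n,b}$ and $h'=h_{n',b'}$. Let $L$ and $L'$ be the smaller and the larger of $ab$ and $a'b'$. With $\{u\}$ denoting the fractional part, put*

$$r=\frac b{b'},\quad \alpha=\frac{b'}b-1,\quad k=\Big\lfloor \frac L{b'}\Big\rfloor,\quad \varphi(u)=\{u\}(1-\{u\}),\quad \bar\varphi=\frac1k\sum_{l=1}^k\varphi(l\alpha).$$

*(i) We have $0\le\langle h,h'\rangle\le\sqrt r$. If $k\ge1$, then*

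$$\langle h,h'\rangle=\sqrt{rL/L'}\,\big(1-2r\bar\varphi+O(1/k)\big).\tag{2.3}$$

*Moreover $\bar\varphi\le k\alpha$, and $\bar\varphi=\frac16+O(\alpha+1/(k\alpha))$ if $\alpha>0$.*

*(ii) If $a$, $a'$ and $a\alpha$ all tend to infinity, then $\limsup\langle h,h'\rangle\le1/\sqrt2$.*

*Proof.* (i) Cut $[0,L]$ at all multiples of $b$ and of $b'$, and let $\Sigma$ be the sum of the squared lengths of the pieces. Then $\langle h,h'\rangle=\Sigma/\sqrt{bb'LL'}$. The bound $\Sigma\le bL$ gives the first claim.

A batch of size $b$ has at most one point $lb'$ in its interior. Cutting there replaces $b^2$ by $b^2(1-2\varphi(l\alpha))$. Allowing for one incomplete batch, we get

$$\Sigma=bL-2b^2k\bar\varphi+O(b^2),$$

which gives (2.3). The estimates for $\bar\varphi$ hold because $\varphi(u)\le u$ for $u\ge0$, and because $\varphi$ is Lipschitz and periodic with mean $1/6$.

(ii) Pass to a subsequence on which $r\to r_0$. If $r_0\le1/2$, use $\langle h,h'\rangle\le\sqrt r$. Otherwise $L\sim n$ gives $k\sim r_0a\to\infty$. If $r_0=1$, then $\alpha\to0$ and $k\alpha\to\infty$, so the limit superior is at most $2/3$.

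In the remaining case $\alpha\to\alpha_0\in(0,1)$. Let $q\ge2$ be the denominator of $\alpha_0$ in lowest terms, with $q=\infty$ if $\alpha_0$ is irrational. We have

$$\varphi(u)=\frac16-\frac1{\pi^2}\sum_{j\ge1}\frac{\cos2\pi ju}{j^2}.$$

The average of $\cos(2\pi jl\alpha)$ over $l\le k$ is at most one, and it tends to zero unless $q$ divides $j$. Hence $\liminf\bar\varphi\ge(1-q^{-2})/6$, and

$$\limsup\langle h,h'\rangle\le\sqrt{r_0}\,\Big(1-\frac{r_0}3(1-q^{-2})\Big).$$

If $q=2$, then $r_0=2/3$ and the bound is $\frac56\sqrt{2/3}<1/\sqrt2$. If $q\ge3$, the bound is at most $\sqrt{r_0}(1-8r_0/27)\le19/27<1/\sqrt2$. ∎

We next rewrite the stopping rule. Put

$$\nu=z^2\sigma_f^2/\epsilon^2,\qquad \tilde n_i=n_iz^2/z_i^2\sim n_i,\qquad t_i=\sqrt{a_i/2}\,(\tilde n_i/\nu-1).$$

Thus $\nu$ is the run length that would be used if $\sigma_f$ were known, and (2.1) becomes

$$\tau=\min\{i:\ n_i\ge n_*,\ Z_i\le t_i\}.\tag{2.4}$$

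Since $(Z_i)$ is tight and $t_i\to\infty$, we have $\tau<\infty$ almost surely.

Call $i$ a *record* if $\tilde n_i>\tilde n_k$ for all $k<i$. The third lemma shows that every plan must sometimes change its batch size abruptly.

**Lemma 2.3.** *Every plan has a sequence of pairs of records $i<j$, with $i\to\infty$ and $a_i(b_j/b_i-1)\to\infty$, for which one of the following holds:*

*(A) in every pair, $j$ is the first record after $i$;*

*(B) $b_j/b_i\to1$ and $\sqrt{a_i}\,(\tilde n_j/\tilde n_i-1)\to0$.*

*Proof.* Discard the indices that are not records and relabel the rest. If $a_i(b_{i+1}/b_i-1)$ is unbounded above, then (A) holds along a subsequence. So assume that $b_{i+1}/b_i\le1+C/a_i$.

Let $j=j(i)$ be the first index after $i$ with $b_j\ge b_i(1+a_i^{-3/4})$. Then $b_{j-1}\le b_i(1+a_i^{-3/4})\le 2b_i$, so $a_{j-1}\ge a_i/3$. For large $i$ it follows that

$$1+a_i^{-3/4}\le b_j/b_i\le1+2a_i^{-3/4}.$$

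Suppose that $\tilde n_j/\tilde n_i>1+a_i^{-5/8}$ for all large $i$. Then $\log(b_j/b_i)=o(\log(\tilde n_j/\tilde n_i))$. Summing along the sequence $i,j(i),j(j(i)),\dots$ gives $\log b_k=o(\log n_k)$ on that sequence. This contradicts $b_k\ge n_k^{1/3}$. So $\tilde n_j/\tilde n_i\le1+a_i^{-5/8}$ infinitely often, and these pairs satisfy (B). ∎

*Proof of Theorem 2.1.* Fix $y'<y<x\le0$, with $x=0$ in part (i). For each pair from Lemma 2.3, choose $\epsilon$ so that $t_i=y$. This means

$$\nu=\tilde n_i\big/\big(1+y\sqrt{2/a_i}\big).$$

Then $\nu>\tilde n_i$ and $\nu\sim n_i$. In particular $\epsilon\to0$, and $n_i\ge n_*$ eventually. We claim that eventually

$$t_j\ge y',\qquad\text{and}\qquad t_k\le x\ \text{ for all }k<j\text{ with }n_k\ge n_*.\tag{2.5}$$

For the first claim, note that $t_j\ge0$ if $\tilde n_j\ge\nu$. Otherwise $\tilde n_i<\tilde n_j<\nu$, so $n_j\sim n_i$. Since $b_j\ge b_i$, this gives $|t_j|\le\sqrt{a_j/a_i}\,|y|\le(1+o(1))|y|$.

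When $x=0$, the second claim says that $\tilde n_k\le\nu$ for $k<j$. In case (A) we have $\tilde n_k\le\tilde n_i<\nu$. In case (B) we have $\tilde n_k<\tilde n_j<\nu$, because $\sqrt{a_i}(\nu/\tilde n_i-1)\to\sqrt2|y|>0$.

Now let $x<0$, under the assumptions of (ii). Every index is then a record. Choose $\delta>0$ so small that $y\sqrt{1-2\delta}<x$, and consider three ranges of $k$.

- If $n_*\le n_k\le(1-\delta)n_i$, then $t_k\le-\delta\sqrt{a_k/2}$. This tends to $-\infty$ uniformly, since $n_*\to\infty$.
- If $(1-\delta)n_i<n_k\le n_i$, then $b_k\le b_i$ gives $a_k\ge(1-2\delta)a_i$ eventually. Hence $t_k\le y\sqrt{1-2\delta}$.
- Indices $i<k<j$ occur only in case (B). There monotonicity gives $a_k/a_i\to1$ and $t_k\to y$ uniformly.

This proves (2.5).

Suppose that $\min(Z_i,Z_j)\le y'$. Then $\tau\le j$ by (2.4) and (2.5). If $\tau<j$, then $Z_\tau\le t_\tau\le x$. If $\tau=j$, then $Z_i>y$, so $Z_\tau=Z_j\le y'$. Therefore

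$$P(Z_\tau\le x)\ge P\big(\min(Z_i,Z_j)\le y'\big).$$

By Lemma 2.2(ii), along a subsequence $\langle h_{n_i,b_i},h_{n_j,b_j}\rangle\to\rho\le1/\sqrt2$. By Lemma 2.1(i) and (2.2), the pair $(Z_i,Z_j)$ converges to a standard bivariate normal vector with correlation $\rho$. So the limit superior is at least $F_\rho(y')\ge F(y')$. Letting $y'\uparrow x$ proves (i) and (ii).

For (iii), fix any plan and let $j$ be the first index with $\tilde n_j\ge\nu$. Then $t_k<0\le t_j$ for all $k<j$. For small $\epsilon$, the event $Z_j\le0$ therefore implies $Z_\tau\le0$. So every plan satisfies $\liminf_{\epsilon\to0}P(Z_\tau\le0)\ge1/2$. Now take the tolerances that (i) provides for the plan of probability $w$, and apply Fatou's lemma to the other plans. This gives the bound $\frac58w+\frac12(1-w)$. ∎

## 3. Illustration

Both examples assume (H), inspect the chain at every iteration, and use a constant critical value. We therefore index by $n$, so that $\tau$ is the run length, and write $h_n=h_{n,b_n}$. Fix $\theta\in(1/3,1)$. In both examples $n^\theta/2\le b_n\le2n^\theta$. Put

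$$A=\nu^{1-\theta},\qquad \Delta=A^{-1/2}\log\nu,\qquad \mathcal I=\{n:|n/\nu-1|\le\Delta\},\qquad \ell=\log^3\nu .$$

We use two preliminary facts. First, almost surely and uniformly over such batch sizes,

$$\tau\in\mathcal I\quad\text{for all large }\nu.\tag{3.1}$$

Indeed, the rule stops when $\hat\sigma_n^2\le n/\nu$. By Lemma 2.1(ii), for large $\nu$ we have $\hat\sigma_n^2>1/2$ for all $n\ge n_*$, and $\hat\sigma_n^2=1+o(\Delta)$ for $\nu/2\le n\le2\nu$.

Second, for any family of at most $\nu^3$ kernels with $\|h\|^2=O(1/\ell)$ and $\|h\|_{\rm op}=O(A^{-1/2})$,

$$\max_h|I(h)|\to0\quad\text{in probability}.\tag{3.2}$$

To see this, apply (2.2) to $\pm\sqrt\ell\,h$. This gives $P(|I(h)|>y)\le Ce^{-y\sqrt\ell}$, and a union bound finishes the argument.

### 3.1. An optimal example: doubling batch sizes

Batch sizes restricted to powers of two have been proposed as a way to save memory [10]. They turn out to be extremal for Theorem 2.1.

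**Theorem 3.1.** *Let $V$ take values in $[0,1)$ and be independent of the chain. Put $w=\max_vP(V=v)$ and*

$$b_n=2^{\lfloor V+\theta\log_2n\rfloor}.$$

*(i) If $V$ is constant, then $\limsup_{\epsilon\to0}P(Z_\tau\le x)=F(x)$ for every $x\le0$.*

*(ii) In general, $\limsup_{\epsilon\to0}P(\hat\sigma_\tau^2\le\sigma_f^2)=\frac12+\frac w8$.*

*(iii) $Z_\tau\xrightarrow{d}\mathrm N(0,1)$ as $\epsilon\to0$ if and only if $V$ has no atoms.*

*Proof.* Condition on $V=v$. All estimates below are uniform in $v$. Let $n_-$ and $n_+$ be the endpoints of $\mathcal I$. For large $\nu$ we have $b_{n_+}=b_{n_-}$, unless $v$ belongs to an arc $\mathcal A_\nu$ of $\mathbb R/\mathbb Z$ of length $O(\Delta)$. On that arc $b_{n_+}=2b_{n_-}$.

If $n\le n'$ in $\mathcal I$ have the same batch size, then $\langle h_n,h_{n'}\rangle=\sqrt{a_n/a_{n'}}=1-O(\Delta)$. By Lemma 2.1(ii), (3.1) and (3.2), $Z_\tau$ is therefore within $o_P(1)$ of one of $I(h_{n_-})$ and $I(h_{n_+})$.

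If $v\notin\mathcal A_\nu$, these two variables differ by $o_P(1)$, so

$$P(Z_\tau\le x\mid V=v)=\Phi(x)+o(1).$$

If $v\in\mathcal A_\nu$, then (2.3) applies with $r=1/2$ and $\bar\varphi=0$. The correlation of the two variables tends to $1/\sqrt2$, so

$$P(Z_\tau\le x\mid V=v)\le F(x)+o(1).$$

Compactness of the circle gives $\limsup P(V\in\mathcal A_\nu)\le w$. This proves the upper bounds in (i) and (ii), and the CLT when $w=0$. Theorem 2.1 gives the matching lower bounds, and hence the failure of the CLT when $w>0$. ∎

Thus one uniform random number, drawn before the simulation starts, makes the interval (1.3) asymptotically valid at termination. By Theorem 2.1(iii), no random choice among countably many plans restores the CLT.

### 3.2. A customary example: batch sizes $\lfloor n^\theta\rfloor$

A change of one standard error in $\hat\sigma^2$ moves the stopping time by about $\nu/\sqrt A$. Over a stretch of this length, $\lfloor n^\theta\rfloor$ takes on the order of $b_n/\sqrt{a_n}$ values. So the condition in (1.2) that removes the bias also forces the rule to try a diverging number of batch sizes.

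**Theorem 3.2.** *Let $b_n=\lfloor n^\theta\rfloor$ with $1/3<\theta<1$, and put $\kappa=\min(3\theta-1,\,1-\theta)$. Then, as $\epsilon\to0$,*

$$Z_\tau+\sqrt{\tfrac\kappa3\log\nu}\ \xrightarrow{d}\ \mathrm N\big(0,\tfrac23\big),\qquad \sqrt{A/2}\,\Big(\frac\tau\nu-1\Big)-Z_\tau\xrightarrow{P}0 .$$

*In particular, the coverage of* (1.3) *at termination tends to zero.*

For $b_n=\lfloor\sqrt n\rfloor$ the shift is $\sqrt{(\log\nu)/6}$ standard errors. The constant $2/3$ is the familiar variance ratio of overlapping to non-overlapping batch means [14]. The proof shows why it appears.

*Proof.* Put

$$\beta=\nu^\theta,\quad d=\max(1,\beta/A),\quad \Lambda=\frac\beta{d\sqrt A}=\nu^{\kappa/2},\quad \mu=\sqrt{\tfrac23\log\Lambda}=\sqrt{\tfrac\kappa3\log\nu}.$$

On $\mathcal I$, both $b_n/\beta$ and $a_n/A$ are $1+O(\Delta)$.

*Step 1: a common component.* Define the triangular kernel

$$u(s,t)=(\nu\beta)^{-1/2}\big(1-|s-t|/\beta\big)_+\,1_{[0,\nu]^2}(s,t).$$

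Schur's test gives $\|u\|_{\rm op}\le A^{-1/2}$. Direct integration gives $\|u\|^2=\frac23+O(\Delta)$, and $\langle h_n,u\rangle=\frac23+O(\Delta)$ for $n\in\mathcal I$. Put $U=I(u)$ and $R_n=I(h_n-u)$. By (2.2) and Lemma 2.1(ii),

$$U\xrightarrow{d}\mathrm N(0,\tfrac23),\qquad ER_n^2=\tfrac13+O(\Delta),\qquad \max_{n\in\mathcal I}|Z_n-U-R_n|\xrightarrow{P}0.\tag{3.3}$$

For $n,n'\in\mathcal I$, formula (2.3) reads $\langle h_n,h_{n'}\rangle=1-2\bar\varphi+O(\Delta)$, with $k\sim A$ and $\alpha=O(\Delta)$. The two estimates for $\bar\varphi$ in Lemma 2.2(i) give

$$\|h_n-h_{n'}\|^2=O(1/\ell)\quad\text{if }|b_n-b_{n'}|\le d/\ell,\tag{3.4}$$

$$ER_nR_{n'}=O(1/\ell)\quad\text{if }|b_n-b_{n'}|\ge d\ell.\tag{3.5}$$

In (3.4) we used that the batch sizes are integers, so they coincide when $d=1$.

*Step 2: the minimum of $R_n$.* Let $\mathcal J\subset\mathcal I$ be a deterministic interval of length at least $c\nu/\sqrt A$. We show that

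$$\min_{n\in\mathcal J}R_n=-\mu+o_P(1).\tag{3.6}$$

Fix $y>0$. Group the $n\in\mathcal I$ according to the value of $\lfloor\ell b_n/d\rfloor$. There are $O(\Lambda\log^4\nu)$ groups. By (3.4) and (3.2), the oscillation of $R_n$ within groups is uniformly $o_P(1)$. For one representative of each group, (2.2) gives

$$P(R_n<-\mu-y)\le\exp\big(-\tfrac32(\mu+y)^2+o(1)\big)\le C\Lambda^{-1}e^{-3\mu y}.$$

A union bound now gives $\min_{\mathcal I}R_n\ge-\mu-o_P(1)$.

For the other direction we use the truncated second moment method. Choose $J\ge c\Lambda/\ell$ points of $\mathcal J$ whose batch sizes are at least $d\ell$ apart. Let $W_1,\dots,W_J$ be the corresponding values of $-R_n$. By (2.2), (3.3) and (3.5),

$$Ee^{sW_k+tW_l}=\exp\big((s^2+t^2)/6+o(1)\big),\tag{3.7}$$

uniformly in $k\ne l$ and $|s|,|t|\le C\sqrt{\log\nu}$. Put $s_0=3(\mu-2y)$ and

$$\Psi_k=e^{s_0W_k-s_0^2/6}\,1\{|W_k-s_0/3|\le y\}.$$

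Tilt the probability measure by $e^{s_0(W_k+W_l)}$. By (3.7), the tilted moment generating function of $(W_k-s_0/3,\,W_l-s_0/3)$ converges to that of two independent $\mathrm N(0,1/3)$ variables. The analogous statement holds for a single coordinate. Hence, uniformly in $k\ne l$,

$$E\Psi_k\to p_y:=P\big(|\mathrm N(0,\tfrac13)|\le y\big)>0,\qquad E\Psi_k\Psi_l\to p_y^2.$$

Also $\Psi_k\le e^{s_0^2/6+s_0y}=\Lambda e^{-3\mu y}=o(J)$. It follows that $J^{-1}\sum_k\Psi_k\to p_y$ in $L^2$. With probability tending to one, some $W_k$ is therefore at least $\mu-3y$. This proves (3.6).

*Step 3: the stopping time.* Put $\bar t_n=\sqrt{A/2}\,(n/\nu-1)$, so that $t_n-\bar t_n\to0$ uniformly on $\mathcal I$. By (3.1), (3.3) and (3.6),

$$U-\mu-o_P(1)\le Z_\tau\le\bar t_\tau+o_P(1).\tag{3.8}$$

Fix $y>0$. For each fixed integer $j$, (3.6) applies to the interval

$$\mathcal J_j=\{n:\ jy\le\bar t_n+\mu\le(j+1)y\}.$$

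Since $U$ is tight, it also applies to the random $j$ defined by $U+y\le jy<U+2y$. With probability tending to one, some $n\in\mathcal J_j$ then satisfies

$$Z_n\le U-\mu+y/2\le\bar t_n-y/2\le t_n.$$

So $\tau\le n$, and $\bar t_\tau\le U-\mu+3y$. Since $y$ is arbitrary, (3.8) shows that both $Z_\tau$ and $\bar t_\tau$ equal $U-\mu+o_P(1)$. The statement about coverage follows from Remark 2.3. ∎

## Appendix A: Proofs of Results used in Lemma 2.1

We assume (H) and $\sigma_f=1$. Riesz–Thorin interpolation between $L^2$ and $L^\infty$ gives

$$\|K^j-E_\pi\|_{L^r\to L^r}\le2\lambda^{2j/r},\qquad 2\le r<\infty.\tag{A.1}$$

**Proposition A.1.** *Let $2\le r<\infty$. Let $T_1,T_2,\dots$ be nonempty finite intervals of integers with $\max T_k<\min T_{k+2}$, and let $\zeta_k\in L^r$ be a function of $(X_t)_{t\in T_k}$. Then*

$$\Big\|\max_{l\le a}\Big|\sum_{k\le l}(\zeta_k-E\zeta_k)\Big|\,\Big\|_r\le C\sqrt a\,\max_{k\le a}\|\zeta_k\|_r ,$$

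*where $C$ depends only on $r$ and $\lambda$.*

*Proof.* By centering and treating odd and even $k$ separately, we may assume that $E\zeta_k=0$ and $\max T_k<\min T_{k+1}$. Let $\mathcal F_k=\sigma(X_t:t\le\max T_k)$, and let $\mathcal F_k$ be trivial for $k\le0$. The Markov property and (A.1) give

$$\|E(\zeta_k\mid\mathcal F_{k-j})\|_r\le2\lambda^{2j/r}\|\zeta_k\|_r.$$

Write $\zeta_k=\sum_{j\ge0}\{E(\zeta_k\mid\mathcal F_{k-j})-E(\zeta_k\mid\mathcal F_{k-j-1})\}$. For each $j$ the summands are martingale differences in $k$. By the inequalities of Doob, Burkholder and Minkowski, their contribution is at most $C\lambda^{2j/r}\sqrt a\max_k\|\zeta_k\|_r$. Summing over $j$ completes the proof. ∎

By (A.1), the function $g=\sum_{j\ge0}K^j(f-E_\pi f)$ belongs to $L^p(\pi)$. Put

$$G_t=Kg(X_t),\qquad D_t=g(X_t)-G_{t-1},\qquad M(t)=\sum_{s=1}^tD_s.$$

The $D_t$ are stationary martingale differences in $L^p$ with $ED_t^2=1$, and $S(t)=M(t)+G_0-G_t$.

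**Proposition A.2.** *Let $0=s_0<s_1<\cdots$ be integers, and put $m_j=s_j-s_{j-1}$ and $\xi_j=M(s_j)-M(s_{j-1})$. On an extension of the probability space there is a Brownian motion $B$ with the following property. The variables $\xi_j$ and $\eta_j=B(s_j)-B(s_{j-1})$ are martingale differences for a common filtration $(\mathcal G_j)$, and*

$$\|\xi_j-\eta_j\|_4\le Cm_j^{1/4}.$$

*Proof.* Let $V_1,V_2,\dots$ be i.i.d. uniform variables on $(0,1)$, independent of the chain. Let $\mathcal G_j$ be generated by $X_0,\dots,X_{s_j}$ and $V_1,\dots,V_j$. With $H_j$ the conditional distribution function of $\xi_j$ given $X_{s_{j-1}}$, set

$$\eta_j=\sqrt{m_j}\;\Phi^{-1}\big((1-V_j)H_j(\xi_j-)+V_jH_j(\xi_j)\big).$$

Given $\mathcal G_{j-1}$, the variable $\eta_j$ is $\mathrm N(0,m_j)$. So the $\eta_j$ are independent, and we obtain $B$ by joining their partial sums with independent Brownian bridges.

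Conditionally, $(\xi_j,\eta_j)$ is the monotone coupling of its marginals, which minimizes the fourth moment of the difference. It is therefore enough to bound this moment for one other coupling.

Write $m=m_j$ and start the chain at $x$. For $\pi$-almost every $x$, the Skorokhod embedding for martingales [12, Theorem A.1] applies. It gives a Brownian motion $B'$ and stopping times $0=\tau_0\le\dots\le\tau_m$ such that $(B'(\tau_t))_{t\le m}$ has the law of $(M(t))_{t\le m}$, and $E(\tau_t-\tau_{t-1})^2\le CE_xD_t^4$.

By optional stopping, the variables $\tau_t-\tau_{t-1}-\{B'(\tau_t)-B'(\tau_{t-1})\}^2$ are martingale differences. The Burkholder–Davis–Gundy inequality then gives

$$E|B'(\tau_m)-B'(m)|^4\le CE(\tau_m-m)^2\le C\sum_{t\le m}E_xD_t^4+CE_x\Big(\sum_{t\le m}(D_t^2-1)\Big)^2.$$

By Proposition A.1, the integral of the right side against $\pi(dx)$ is at most $Cm$. ∎

**Proposition A.3.** *Let $\Gamma=2\sum_{k\ge1}k\gamma_k$. There are $c>0$ and a Brownian motion $B$ such that, almost surely and with $a=\lfloor n/b\rfloor$,*

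$$\max_{n^{1/3}\le b\le n}\frac{|Q_S(a,b)+a\Gamma-Q_B(a,b)|}{b\sqrt a}=O(n^{-c}).$$

*Proof.* Put $\omega=(p-4)/(12p+16)<1/12$, and apply Proposition A.2 with $s_j=\lfloor j^{1/(1-\omega)}\rfloor$. Fix a large $N$ and let $m=N^\omega$. At most $CN/m$ of the blocks $(s_{j-1},s_j]$ meet $[0,N]$, and each has length at most $Cm$.

We show that, outside an event of probability $Cm^{-1/4}\log N$,

$$|Q_S(a,b)+a\Gamma-Q_B(a,b)|\le Cm^{-1/16}\sqrt{Nb}\quad\text{for all }b\ge N^{1/4},\ ab\le N.\tag{A.2}$$

Note that $b\ge m^3$ in this range. The proposition follows from (A.2) and the Borel–Cantelli lemma, on taking $N$ to be a power of two and $N/2<n\le N$.

Let $[t]$ be the largest $s_j\le t$. Put $\bar M(t)=M([t])$ and $\bar B(t)=B([t])$.

*Step 1: rounding the batch boundaries.* Fix $b$. Let $S_k$ and $\bar M_k$ be the increments of $S$ and $\bar M$ over the $k$th batch, and put $\zeta_k=S_k^2-\bar M_k^2$. The difference $S_k-\bar M_k$ consists of two values of $G$ and two martingale sums of length at most $Cm$. Hence

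$$\|\zeta_k\|_{p/2}\le\|S_k-\bar M_k\|_p\,\|S_k+\bar M_k\|_p\le C\sqrt{mb}.$$

The variable $\zeta_k$ depends only on the $X_t$ with $(k-2)b<t\le kb$. Proposition A.1 and Markov's inequality give

$$P\Big(\max_{a\le N/b}\Big|\sum_{k\le a}(\zeta_k-E\zeta_k)\Big|>\frac{\sqrt{Nb}}m\Big)\le C\Big(\frac{m^3}b\Big)^{p/4}.$$

By the choice of $\omega$, the sum of these bounds over $b\ge N^{1/4}$ is at most $C/m$.

For the means, we have

$$ES_k^2=b-2\sum_{l\ge1}\min(l,b)\gamma_l=b-\Gamma+O(\lambda^b),\qquad \sum_{k\le a}E\bar M_k^2=[ab]=ab+O(m).$$

So, outside an event of probability $C/m$, and for all $(a,b)$ in (A.2),

$$|Q_S(a,b)+a\Gamma-Q_{\bar M}(a,b)|\le C\sqrt{Nb}/m.$$

The unit increments of $B$ form an i.i.d. chain with $\Gamma=0$. The same bound therefore holds for $|Q_B-Q_{\bar B}|$.

*Step 2: the diagonal terms.* Put $e_j=\xi_j-\eta_j$. Let $L_j^\xi$ and $L_j^e$ be the sums of $\xi_l$ and of $e_l$ over the blocks $l<j$ in the same rounded batch as block $j$. Then

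$$Q_{\bar M}(a,b)-Q_{\bar B}(a,b)=\sum_{s_j\le ab}(\xi_j^2-\eta_j^2)+2\sum_{s_j\le ab}\big(e_jL_j^\xi+\eta_jL_j^e\big).\tag{A.3}$$

We have $E\xi_j^2=E\eta_j^2=m_j$. Apply Proposition A.1 separately to the $\xi_j^2$ and the $\eta_j^2$. The maximum over $(a,b)$ of the absolute value of the first sum then has $L^2$ norm at most $C\sqrt{Nm}$. Outside an event of probability $C/m$, it is at most $m\sqrt N\le m^{-1/2}\sqrt{Nb}$.

*Step 3: the off-diagonal terms.* The second sum in (A.3) is a martingale. We use the following inequality [2, Theorem 2.1]. For square integrable martingale differences $d_j$ and $x,y>0$,

$$P\Big(\Big|\sum_jd_j\Big|\ge x,\ \sum_j\big\{d_j^2+E(d_j^2\mid\mathcal G_{j-1})\big\}\le y\Big)\le2e^{-x^2/(2y)}.\tag{A.4}$$

Cover $[N^{1/4},N]$ by $O(\log N)$ intervals $[\beta,2\beta]$ with $\beta\ge N^{1/4}$, and fix one of them. We bound the quadratic variation for all $b\in[\beta,2\beta]$ at once.

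Let $\mathcal W_j=\{l<j:s_j-s_{l-1}\le3\beta\}$. Let $\xi_j^*$ be the maximum of $|\xi_l+\dots+\xi_{j-1}|$ over $l\in\mathcal W_j$, taken as zero if this set is empty. Define $e_j^*$ in the same way. A rounded batch has length at most $3\beta$, so

$$\big(e_jL_j^\xi+\eta_jL_j^e\big)^2\le\Omega_j:=2(e_j\xi_j^*)^2+2(\eta_je_j^*)^2,$$

and $\Omega_j$ does not depend on $b$. The inequalities of Doob and Burkholder, with Proposition A.2, give

$$\|\xi_j^*\|_4^2\le C\beta,\qquad \|e_j^*\|_4^2\le C\sum_{l\in\mathcal W_j}m_l^{1/2}.$$

For each $l$, the blocks $j$ with $l\in\mathcal W_j$ have total length at most $3\beta$. By the Cauchy–Schwarz inequality and an exchange of sums,

$$\sum_{s_j\le N}E\Omega_j\le C\sum_{s_j\le N}\Big(\beta m_j^{1/2}+m_j\sum_{l\in\mathcal W_j}m_l^{1/2}\Big)\le C\beta\sum_{s_j\le N}m_j^{1/2}\le CN\beta m^{-1/2}.$$

Thus, outside an event of probability $Cm^{-1/4}$,

$$\sum_{s_j\le N}\big\{\Omega_j+E(\Omega_j\mid\mathcal G_{j-1})\big\}\le N\beta m^{-1/4}.$$

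Apply (A.4) with $x=m^{-1/16}\sqrt{N\beta}$ and $y=N\beta m^{-1/4}$ to each of the at most $N^2$ pairs $(a,b)$. The total additional probability is at most $2N^2\exp(-m^{1/8}/2)$. Summing over $\beta$ and combining the three steps proves (A.2). ∎
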